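\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dc}{dc}
\DeclareMathOperator{\DC}{DC}
\DeclareMathOperator{\osc}{osc}

\title{Nowhere Fr\'echet codifferentiable Lipschitz functions on non-Asplund spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this article we determine on which Banach spaces every Lipschitz function is Fr\'echet codifferentiable at some
point. These are exactly the Asplund spaces. On every other Banach space we construct a $1$-Lipschitz function whose
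uniform distance from the differences of bounded convex functions is at least $10^{-5} r$ on every ball of every radius
$r$. At no point does this function have a Fr\'echet codifferential, or a Fr\'echet coexhauster that is totally bounded
in the Hausdorff metric. We also show that continuity of a G\^ateaux codifferential does not remove the obstruction.
If the space is separable and contains $\ell_1$, then the function can be chosen G\^ateaux differentiable and Hausdorff
continuously G\^ateaux hypodifferentiable everywhere, with any constant less than $1$ in place of $10^{-5}$. If, in
addition, the copy of $\ell_1$ is isometric, then the best possible constant $1$ is attained.
\end{abstract}

\section{Introduction}

A class of local approximations is useful only if the functions one wants to study admit such approximations at least at
some points. For linear approximations of real-valued Lipschitz functions the situation is well understood. By the
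theorem of Preiss \cite{Preiss}, a Lipschitz function on an Asplund space is Fr\'echet differentiable on a dense set,
while every other Banach space has an equivalent norm that is nowhere Fr\'echet differentiable
\cite{LeachWhitfield, DGZ}.

Codifferential calculus, which goes back to Demyanov (see \cite{DemRub}), uses the sum of a convex and a concave
function in place of a linear one. Dolgopolik \cite{Dolgopolik} developed it in infinite dimensional spaces and for an
arbitrary set $H$ of elementary functions. His theory has a weak (G\^ateaux) and a strong (Fr\'echet) version. The strong
version is assumed in the chain rule with a differentiable inner mapping \cite[Section~4]{Dolgopolik} and in the
multiplier rules for problems with equality constraints \cite[Section~5.3]{Dolgopolik}. For positively homogeneous
elementary functions it is derived from Hadamard quasidifferentiability, provided the space is finite dimensional
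\cite[Section~3.3]{Dolgopolik}.

The approximating functions in this theory need not be homogeneous, so every continuous convex function is strongly
codifferentiable with zero remainder. The norms mentioned above are therefore no obstacle for it, and neither are the
G\^ateaux smooth, nowhere Fr\'echet differentiable convex functions studied in \cite{DGHZ}. This suggests two possible
improvements. The first is a codifferential version of the theorem of Preiss on some non-Asplund spaces. The second is
an analogue of the fact that a continuous G\^ateaux derivative is a Fr\'echet derivative: one may hope that a Hausdorff
continuous weak codifferential yields strong codifferentiability, at least at one point.

Our purpose is to show that the first improvement is impossible on every non-Asplund space, and that the second one
fails on every separable space containing $\ell_1$. For a function $f$ and a closed ball $B(x, r)$ put
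\begin{equation} \label{DefDC}
\dc(f; x, r) = \frac{1}{r} \inf_{P, Q} \, \sup_{y \in B(x, r)} | f(y) - P(y) + Q(y) |,
\end{equation}
where $P$ and $Q$ run over all bounded convex functions on $B(x, r)$. If $f$ is $1$-Lipschitz, then comparison with the
constant $f(x)$ gives $\dc(f; x, r) \le 1$. On an arbitrary non-Asplund space, separable or not, we construct a
$1$-Lipschitz function such that
\[
\dc(f; x, r) \ge 10^{-5} \quad \text{for all } x \text{ and all } r > 0
\]
(theorem \ref{ThGap}). Such a function is nowhere strongly codifferentiable, and the same is true for a large class of
abstract codifferentials. On a separable space containing $\ell_1$ we obtain any constant less than $1$, with a function
that is Hausdorff continuously weakly hypodifferentiable on the whole space (theorem \ref{ThEllOne}). On $\ell_1$,
$L_1[0, 1]$ and $C[0, 1]$ the constant equals $1$, which means that on no ball does a difference of bounded convex
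functions approximate $f$ better than a constant does.

The closest earlier result known to us is due to Cepedello Boiso \cite{Cepedello}. He proved that Lipschitz functions
can be uniformly approximated on bounded sets by differences of convex functions that are bounded on bounded sets if and
only if the space is superreflexive. On every other space he found a $1$-Lipschitz function with
$\dc(f; 0, 1) \ge 1/4$. Raja \cite{Raja} described the approximable functions in terms of dentability. We borrow from
\cite{Cepedello} the idea of testing an approximation on a function that alternates between the levels of a tree.
However, an estimate on one ball does not prevent differentiability at other scales: the example from \cite{Cepedello}
exists on $c_0$, where the theorem of Preiss applies. The difficulty is to place an obstruction of proportional size in
all balls at once while keeping the Lipschitz constant bounded. We do this by defining $f$ as the value of a max--min
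problem on the tree constructed by Stegall \cite{Stegall}. The resulting function is universal, in the sense that every
ball of radius $r$ contains an almost exact translated copy of every $(1/100)$-Lipschitz function defined on a compact
subset of the ball $B(0, r/100)$ of a prescribed separable subspace (theorem \ref{ThUniversal}).

\section{Preliminaries}

This section contains the definitions, two elementary properties of the quantity (\ref{DefDC}), and the classical
theorems that we use. Throughout the article $X$ is a real Banach space.

\subsection{Abstract codifferentiable functions}

We follow \cite{Dolgopolik}. Let $H$ be a nonempty set of extended real-valued functions on $X$.

\begin{definition}
A function $f \colon X \to \mathbb{R}$ is weakly $H$-codifferentiable at $x$ if there are nonempty sets
$U, V \subset H$ such that $\Phi = \sup_{h \in U} h$ and $\Psi = \inf_{h \in V} h$ are finite near the origin,
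$\Phi(0) + \Psi(0) = 0$, and the remainder
\[
o(\Delta x) = f(x + \Delta x) - f(x) - \Phi(\Delta x) - \Psi(\Delta x)
\]
satisfies $o(\alpha \Delta x) / \alpha \to 0$ as $\alpha \downarrow 0$ for each $\Delta x \in X$. If $U$ and $V$ can be
chosen so that $o(\Delta x) / \| \Delta x \| \to 0$ as $\Delta x \to 0$, then $f$ is strongly (or Fr\'echet)
$H$-codifferentiable at $x$. We call $(U, V)$ a weak (respectively, strong) $H$-codifferential of $f$ at $x$.
\end{definition}

In \cite{Dolgopolik} the last term denotes the equivalence class of $(U, V)$, but here it is more convenient to work with
representatives. We omit the letter $H$ when $H$ is the set of continuous affine functions, which we identify with
$\mathbb{R} \times X^*$ and equip with the norm $\max\{ |a|, \| p \| \}$. A function $f$ is Hausdorff continuously weakly
hypodifferentiable on $X$ if it has weak codifferentials $(U(x), \{ 0 \})$, $x \in X$, such that $U(\cdot)$ is continuous
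in the Hausdorff metric. Bounded sets $U(x)$ can be replaced by their weak${}^*$ closed convex hulls, since this does not
change $\Phi$ and does not increase Hausdorff distances.

For a ball $B$ denote by $\DC(B)$ the set of differences of bounded convex functions on $B$, with the supremum norm. It
is a linear space closed under finite maxima and minima.

\begin{definition}
A pair $(U, V)$ is of compact d.c. type if there are $\rho > 0$ and a totally bounded set $K \subset \DC(B(0, \rho))$
such that on $B(0, \rho)$ each function from $U \cup V$ is the sum of a continuous affine function and a function from
$K$.
\end{definition}

\begin{example} \label{ExampleType}
Every codifferential is of compact d.c. type, with $K = \{ 0 \}$. A Fr\'echet upper coexhauster is a family
$\mathcal{E}$ of convex weak${}^*$ compact sets $C \subset \mathbb{R} \times X^*$ such that
$(\{ 0 \}, \{ h_C \mid C \in \mathcal{E} \})$ is a strong $H$-codifferential, where
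$h_C(\cdot) = \max_{(a, p) \in C} (a + p(\cdot))$ and $H$ consists of the continuous convex functions. If
$\mathcal{E}$ is finite, or just totally bounded in the Hausdorff metric, then this pair is of compact d.c. type. The
same applies to lower coexhausters, which are defined symmetrically.
\end{example}

\subsection{The distance from d.c. functions}

\begin{proposition} \label{PrSmallDistance}
Suppose that, for some $H$, a function $f$ has a strong $H$-codifferential of compact d.c. type at $x$. Then
$\dc(f; x, r) \to 0$ as $r \downarrow 0$.
\end{proposition}

\begin{proof}
Decreasing $\rho$, we may assume that $\Phi$ and $\Psi$ are finite on $B(0, \rho)$. Let $g_1, \ldots, g_m$ be an
$\varepsilon$-net of $K$. For each $h \in U$ choose a continuous affine function $\ell_h$ and an index $i(h)$ such that
$| h - \ell_h - g_{i(h)} | \le \varepsilon$ on $B(0, \rho)$. Discard the unused indices and put
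$P_i = \sup\{ \ell_h \mid i(h) = i \}$. Then
\begin{equation} \label{NetApprox}
\big| \Phi - \max_i (P_i + g_i) \big| \le \varepsilon \quad \text{on } B(0, \rho).
\end{equation}
Each $P_i$ is convex, lower semicontinuous and finite on $B(0, \rho)$, hence continuous at the origin. Taking
$\varepsilon = 1$ we find $\rho' \in (0, \rho]$ such that $\Phi$ is bounded on $B(0, \rho')$. Now let $\varepsilon$ be
arbitrary. On $B(0, \rho')$ each $P_i$ is bounded above by (\ref{NetApprox}), and it is bounded below because it has a
continuous affine minorant. Thus $\Phi$ is a uniform limit of functions from $\DC(B(0, \rho'))$. After decreasing $\rho'$
the same holds for $\Psi$. Consequently, $\dc(f; x, r) \le r^{-1} \sup_{\| \Delta x \| \le r} |o(\Delta x)|$ for
$r \le \rho'$, and the right-hand side tends to zero.
\end{proof}

Our lower bounds rest on a version of the tree argument from \cite{Cepedello}. Let $b \ge 2$ and $N \ge 1$ be integers.
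For $0 \le j \le N$ divide $\{ 1, \ldots, b^N \}$ into $b^j$ intervals of equal length, which we call the $b$-adic
intervals of level $j$. Given vectors $y_1, \ldots, y_{b^N}$, we write $y_I = |I|^{-1} \sum_{i \in I} y_i$.

\begin{lemma} \label{LemmaTree}
Let $s > 0$. Suppose that for every $N$ there are $b \ge 2$, points $y_1, \ldots, y_{b^N} \in B(x, r)$ and a number $a$
such that $(-1)^j (f(y_I) - a) \ge s r$ for all $0 \le j \le N$ and all $b$-adic intervals $I$ of level $j$. Then
$\dc(f; x, r) \ge s$.
\end{lemma}

\begin{proof}
Suppose that $|f - P + Q| \le t r$ on $B(x, r)$, where $t < s$ and $P$, $Q$ are bounded and convex. Let $P_j$ and $Q_j$ be
the arithmetic means of $P(y_I)$ and $Q(y_I)$ over the intervals of level $j$. By convexity both sequences are
nondecreasing. Hence the total variation of the sequence $P_j - Q_j$ is at most $\osc P + \osc Q$, where
$\osc = \sup - \inf$. On the other hand, its consecutive terms differ by at least $2 (s - t) r$. This is impossible for
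large $N$.
\end{proof}

\subsection{Results from Banach space theory}

A Banach space is Asplund if and only if each of its separable subspaces has a separable dual \cite{DGZ}. We also use the
following facts.

\begin{enumerate}
\item[(F1)] A real-valued Lipschitz function on an Asplund space is Fr\'echet differentiable on a dense set
\cite{Preiss}.

\item[(F2)] Let $Y$ be a separable Banach space with nonseparable dual, and let $\varepsilon > 0$. There are a linear
operator $T \colon Y \to C(\{0, 1\}^{\mathbb{N}})$ with $\| T \| \le 1$ and vectors $y_s \in Y$, indexed by the finite
binary words $s$, such that $\| y_s \| \le 1 + \varepsilon$ and $\sum_s \| T y_s - \mathbf{1}_s \| < \varepsilon$. Here
$\mathbf{1}_s$ is the indicator of the set of sequences that begin with $s$ \cite[Theorem~1]{Stegall}.

\item[(F3)] Let $Y$ be a nonreflexive Banach space and $\theta \in (0, 1)$. The unit balls of $Y$ and $Y^*$ contain
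sequences $\{ e_i \}$ and $\{ e_l^* \}$ such that $e_l^*(e_i) = \theta$ for $l \le i$ and $e_l^*(e_i) = 0$ for $l > i$
\cite{JamesReflexivity}.

\item[(F4)] The dual of an infinite dimensional Banach space contains a weak${}^*$ null sequence of unit vectors (the
Josefson--Nissenzweig theorem, see \cite[Chapter~XII]{Diestel}).

\item[(F5)] If $X$ contains an isomorphic copy of $\ell_1$ and $\lambda \in (0, 1)$, then some subspace
$X_0 \subset X$ has a norm $|\cdot|_0$ that makes it isometric to $\ell_1$ and satisfies
$\lambda |x|_0 \le \| x \| \le |x|_0$ \cite{JamesDistortion}.

\item[(F6)] If $X$ is separable and contains an isometric copy of $\ell_1$, then some linear operator maps the open unit
ball of $X$ onto the open unit ball of $C(\{0, 1\}^{\mathbb{N}})$ \cite[Theorem~2]{DGH}.
\end{enumerate}

\section{A universal Lipschitz function}

This section is devoted to the proof of the following theorem.

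\begin{theorem} \label{ThUniversal}
Let $X$ be a non-Asplund Banach space and $Y \subset X$ be a separable subspace. There exists a $1$-Lipschitz function
$f \colon X \to \mathbb{R}$ with the following property. Let $x \in X$, $r > 0$ and $\varepsilon > 0$, let
$Z \subset Y \cap B(0, r / 100)$ be a nonempty compact set, and let $\varphi \colon Z \to \mathbb{R}$ be
$(1/100)$-Lipschitz. Then there are $y \in X$ and $a \in \mathbb{R}$ such that $y + Z \subset B(x, r)$ and
\[
| f(y + h) - a - \varphi(h) | \le \varepsilon \quad \forall h \in Z.
\]
\end{theorem}

The function $f$ will be the value of a game. The first player chooses a word $\alpha$ and wants the payoff to be large.
The second player answers with a word $\beta$ and wants it to be small. If the words have the same $k$th letter, then the
$k$th function from a fixed list enters the payoff. Such coincidences are rare, and the second player can avoid the late
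ones. However, a displacement of the argument in just two directions forces a coincidence at a prescribed late position.
The listed functions are combined by a maximum, so their Lipschitz constants do not add up.

\subsection{Construction of the function}

Enlarging $Y$, we may assume that $Y$ is closed and $Y^*$ is nonseparable. Let $A_k = \{0, 1\}^{k + 2}$, and equip
$\Omega = \prod_{k \ge 1} A_k$ with the product $\mu$ of the uniform probability measures. Note that
\begin{equation} \label{Rare}
\sum_{k \ge 1} |A_k|^{-1} = 1/4.
\end{equation}
Let $W_n = A_1 \times \ldots \times A_n$ be the set of words of length $n \ge 1$. We identify a word with the set of all
sequences that begin with it, so that $\alpha \subset \sigma$ means that $\alpha$ extends $\sigma$. The $j$th letter of a
word or a sequence $\alpha$ is denoted by $\alpha_j$, and its initial segment of length $j$ by $\alpha[j]$. Put
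$\mu_{\alpha}(S) = \mu(S \cap \alpha) / \mu(\alpha)$. For $u \in L_{\infty}(\mu)$ let $M_{\alpha} u$, $m_{\alpha} u$ and
$E_{\alpha} u$ be the essential supremum, the essential infimum and the mean value of $u$ on $\alpha$.

Apply (F2) with $\varepsilon = 1/3$. Concatenation of letters identifies $\Omega$ with each of the two halves of
$\{0, 1\}^{\mathbb{N}}$ determined by the first digit. Restriction to these halves gives operators
$T_1, T_2 \colon Y \to C(\Omega)$ of norm at most one, and vectors $z^1_{\sigma}, z^2_{\sigma} \in Y$ of norm at most
$4/3$, such that
\begin{equation} \label{StegallError}
\| T_i z^i_{\sigma} - \mathbf{1}_{\sigma} \| \le \gamma_k, \quad \| T_{3 - i} z^i_{\sigma} \| \le \gamma_k
\quad \forall \sigma \in W_k, \; i \in \{1, 2\},
\end{equation}
where $\gamma_k \to 0$. The space $C(\Omega)$ embeds isometrically in the order complete lattice $L_{\infty}(\mu)$. By
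the Hahn--Banach--Kantorovich theorem, $T_1$ and $T_2$ extend to operators $X \to L_{\infty}(\mu)$ of norm at most one. We
keep the same notation for the extensions.

\begin{lemma} \label{LemmaList}
There is a countable set $\mathcal{G}$ of $(1/16)$-Lipschitz functions on $X$ with the following property. For any
$x \in X$, any nonempty compact set $Z \subset Y$, any $(1/16)$-Lipschitz function $\chi \colon Z \to \mathbb{R}$ and any
$\varepsilon > 0$ there is $\psi \in \mathcal{G}$ such that $| \psi(x + h) - \chi(h) | \le \varepsilon$ for all $h \in Z$.
\end{lemma}

\begin{proof}
Choose functionals $x_i^*$ in the unit ball of $X^*$ such that $\| y \| = \sup_i |x_i^*(y)|$ for all $y \in Y$, and put
$q_n(x) = (x_1^*(x), \ldots, x_n^*(x))$. Let $\mathcal{G}$ consist of the functions
\[
\psi(\cdot) = \min_{1 \le j \le l} \Big( a_j + \frac{1}{16} \| q_n(\cdot) - b_j \|_{\infty} \Big),
\quad l, n \in \mathbb{N}, \; a_j \in \mathbb{Q}, \; b_j \in \mathbb{Q}^n.
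\]
Given $x$, $Z$, $\chi$ and $\varepsilon$, put $\delta = \varepsilon / 2$ and take a $\delta$-net $h_1, \ldots, h_l$ of
$Z$. By compactness there is $n$ such that $\| q_n(h - h') \|_{\infty} \ge \| h - h' \| - \delta$ for all $h, h' \in Z$.
Choose $a_j$ within $\delta$ of $\chi(h_j)$ and $b_j$ within $\delta$ of $q_n(x + h_j)$. At a point $x + h$, $h \in Z$,
every term of the minimum is at least $\chi(h) - 2 \delta$, and a term with $\| h - h_j \| \le \delta$ is at most
$\chi(h) + 2 \delta$.
\end{proof}

Fix a sequence $(\rho_k, \psi_k)$, $k \ge 1$, in which each pair consisting of a positive rational number and a function
from $\mathcal{G}$ occurs infinitely often. For $\sigma, \tau \in W_k$ put
\[
w_{\sigma, \tau} = \rho_k (2 z^1_{\sigma} - z^2_{\tau}), \quad \text{so that} \quad
\| w_{\sigma, \tau} \| \le 4 \rho_k.
\]
We first define the game for triples $D = (u, v, x) \in L_{\infty}(\mu) \times L_{\infty}(\mu) \times X$. For
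$\alpha, \beta \in W_n$ let
\begin{align*}
g_{\alpha, \beta}(D) &= \psi_n(x - w_{\alpha, \beta}) - E_{\alpha} u - E_{\beta} v, \\
c_{\alpha, \beta}(D) &= \max \Big( \{ 0 \} \cup
\big\{ g_{\alpha[j], \beta[j]}(D) \bigm| 1 \le j \le n, \; \alpha_j = \beta_j \big\} \Big), \\
\Pi_{\alpha, \beta}(D) &= M_{\alpha} u + m_{\beta} v + c_{\alpha, \beta}(D).
\end{align*}
Put also $G_{\alpha}(D) = \min_{\beta \in W_n} (m_{\beta} v + c_{\alpha, \beta}(D))$ and
\[
F_n(D) = \max_{\alpha \in W_n} \min_{\beta \in W_n} \Pi_{\alpha, \beta}(D) =
\max_{\alpha \in W_n} \big( M_{\alpha} u + G_{\alpha}(D) \big).
\]
When $\alpha$ and $\beta$ are extended, neither $m_{\beta} v$ nor $c_{\alpha, \beta}$ decreases. Therefore $G_{\alpha}$
does not decrease when $\alpha$ is extended. Some extension of $\alpha$ by one letter preserves $M_{\alpha} u$, so
$F_{n + 1} \ge F_n$. Choosing $\beta$ with $\beta_j \ne \alpha_j$ for all $j$, we see that
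$F_n(D) \le \| u \| + \| v \|$. Thus the limit $F(D) = \lim_n F_n(D)$ exists and is finite.

Each function $\Pi_{\alpha, \beta}$ satisfies
\begin{equation} \label{Lip}
| \Pi_{\alpha, \beta}(u, v, x) - \Pi_{\alpha, \beta}(u', v', x') | \le
2 \| u - u' \| + 2 \| v - v' \| + \frac{1}{16} \| x - x' \|,
\end{equation}
and $F$ inherits this estimate. Hence the function
\begin{equation} \label{DefF}
f(x) = \frac{1}{5} F(T_1 x, T_2 x, x)
\end{equation}
is $1$-Lipschitz on $X$.

\subsection{Local behaviour of the function}

\begin{proposition} \label{PrForcing}
Let $D = (u, v, x)$ be arbitrary, $\rho > 0$ be rational, and $Z \subset Y \cap B(0, \rho / 20)$ be compact. Suppose that
$\psi \in \mathcal{G}$ satisfies
\begin{equation} \label{Window}
F(D) + 1.49 \rho \le \psi(x + h) \le F(D) + 1.51 \rho \quad \forall h \in Z,
\end{equation}
and let $0 < \varepsilon \le \rho / 100$. Then there are arbitrarily large $k$ with $\rho_k = \rho$, and words
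$\sigma, \tau \in W_k$, such that the triples
\[
D_h = (u_h, v_h, x_h) =
\big( u + 2 \rho \mathbf{1}_{\sigma} + T_1 h, \; v - \rho \mathbf{1}_{\tau} + T_2 h, \; x + w_{\sigma, \tau} + h \big)
\]
satisfy $| F(D_h) - \psi(x + h) | \le 5 \varepsilon$ for all $h \in Z$.
\end{proposition}

\begin{proof}
\textit{Step 1. Choice of the words.} We call $\omega \in S$ a density point of a measurable set $S$ if
$\mu_{\omega[n]}(S) \to 1$. By the martingale convergence theorem, almost every point of $S$ has this property.

Choose a word $\sigma^0$ with $M_{\sigma^0} u + G_{\sigma^0}(D) > F(D) - \varepsilon$, and put
\[
M = M_{\sigma^0} u, \quad S = \{ \omega \in \sigma^0 \mid u(\omega) > M - \varepsilon \}.
\]
Since $\mu(S) > 0$, there is a word $\sigma^1 \subset \sigma^0$ with $\mu_{\sigma^1}(S) > 1/2$. Let $n$ be its length,
and let $\tau^1 \in W_n$ attain the minimum in the definition of $G_{\sigma^1}(D)$. Put
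\[
m = m_{\tau^1} v, \quad c = c_{\sigma^1, \tau^1}(D), \quad
S' = \{ \eta \in \tau^1 \mid v(\eta) < m + \varepsilon \}.
\]
We have $m + c = G_{\sigma^1}(D) \ge G_{\sigma^0}(D)$ and
$M - \varepsilon + m + c \le M_{\sigma^1} u + G_{\sigma^1}(D) \le F(D)$. Therefore
\begin{equation} \label{NearOptimal}
| M + m + c - F(D) | \le \varepsilon.
\end{equation}
The set $S'$ has positive measure, so it has a density point $\eta$. By (\ref{Rare}), the sequences
$\omega \in \sigma^1$ such that $\omega_j = \eta_j$ for some $j > n$ form a set of $\mu_{\sigma^1}$-measure at most $1/4$.
Hence $S$ has a density point $\omega \in \sigma^1$ such that $\omega_j \ne \eta_j$ for all $j > n$.

Fix $\delta \in (0, 1/4]$ with $2 \delta (\| u \| + \| v \|) \le \varepsilon$. For all sufficiently large $k > n$ the
following conditions hold:
\begin{enumerate}
\item[(a)] $2 \rho / |A_k| \le \varepsilon$;
\item[(b)] for all $h \in Z$ the oscillations of $T_1 h$ and $T_2 h$ on each word from $W_k$ are at most $\varepsilon$;
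\item[(c)] $\mu_{\omega[k - 1]}(\Omega \setminus S) + \mu_{\eta[k - 1]}(\Omega \setminus S') \le \delta$.
\end{enumerate}
Condition (b) follows from the compactness of $T_1(Z)$ and $T_2(Z)$ in $C(\Omega)$. Take any such $k$ with
$(\rho_k, \psi_k) = (\rho, \psi)$. Let $\sigma$ and $\tau$ be obtained by appending the same letter of $A_k$ to
$\omega[k - 1]$ and $\eta[k - 1]$, respectively. The left-hand side of (c) is the average of
$\mu_{\sigma}(\Omega \setminus S) + \mu_{\tau}(\Omega \setminus S')$ over all choices of this letter. We choose the letter
so that the last sum is at most $\delta$. Then $\mu_{\tau}(S') \ge 3/4$ and
\begin{equation} \label{Means}
M - \varepsilon \le M_{\sigma} u \le M, \quad E_{\sigma} u \ge M - 2 \varepsilon, \quad
m \le m_{\tau} v \le E_{\tau} v \le m + 2 \varepsilon.
\end{equation}
Moreover, $\sigma[n] = \sigma^1$, $\tau[n] = \tau^1$, $\sigma_j \ne \tau_j$ for $n < j < k$, and $\sigma_k = \tau_k$.

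\textit{Step 2. The effect of the perturbation.} Fix $h \in Z$ and put
$D' = (u + 2 \rho \mathbf{1}_{\sigma}, v - \rho \mathbf{1}_{\tau}, x)$. By (\ref{Lip}), for any words $\alpha$, $\beta$ of
equal length
\begin{equation} \label{Drift}
| \Pi_{\alpha, \beta}(D_h) - \Pi_{\alpha, \beta}(D') | \le
\frac{4 \rho}{20} + \frac{1}{16} \Big( 4 \rho + \frac{\rho}{20} \Big) \le 0.46 \rho.
\end{equation}
Also,
\begin{equation} \label{Shift}
g_{\alpha, \beta}(D') = g_{\alpha, \beta}(D) - 2 \rho \mu_{\alpha}(\sigma) + \rho \mu_{\beta}(\tau).
\end{equation}
If $\alpha$ does not extend $\sigma$, then $\mu_{\alpha}(\sigma) \le 1 / |A_k|$, so
$2 \rho \mu_{\alpha}(\sigma) \le \varepsilon$ by (a). Similarly, $\rho \mu_{\beta}(\tau) \le \varepsilon$ if $\beta$ does
not extend $\tau$.

For $\alpha \subset \sigma$ and $\beta \subset \tau$ denote
\begin{equation} \label{NewPayoff}
\begin{split}
R_{\alpha, \beta} &= M_{\alpha} u_h + m_{\beta} v_h + g_{\sigma, \tau}(D_h) \\
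&= \psi(x + h) + (M_{\alpha} u_h - E_{\sigma} u_h) + (m_{\beta} v_h - E_{\tau} v_h).
\end{split}
\end{equation}
By (b), each of the last two brackets changes by at most $\varepsilon$ if $u_h$ and $v_h$ are replaced by $u$ and $v$.

\textit{Step 3. The lower estimate.} We have
$F(D_h) \ge F_k(D_h) \ge \min_{\beta \in W_k} \Pi_{\sigma, \beta}(D_h)$. Consider first $\beta = \tau$. Since
$\sigma_k = \tau_k$ and the first bracket in (\ref{NewPayoff}) is nonnegative for $\alpha = \sigma$, inequalities
(\ref{Means}) give
\[
\Pi_{\sigma, \tau}(D_h) \ge R_{\sigma, \tau} \ge \psi(x + h) - 3 \varepsilon.
\]
Now let $\beta \ne \tau$. Then $\beta \cap \tau = \emptyset$, and (\ref{Shift}) yields
\[
c_{\sigma, \beta}(D') \ge c_{\sigma^1, \beta[n]}(D') \ge c_{\sigma^1, \beta[n]}(D) - \varepsilon.
\]
Using the minimality of $\tau^1$ and (\ref{NearOptimal}), we obtain
\[
\Pi_{\sigma, \beta}(D') \ge (M - \varepsilon + 2 \rho) + m_{\beta[n]} v + c_{\sigma^1, \beta[n]}(D) - \varepsilon
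\ge F(D) + 2 \rho - 3 \varepsilon.
\]
Hence $\Pi_{\sigma, \beta}(D_h) \ge F(D) + 1.51 \rho \ge \psi(x + h)$ by (\ref{Drift}) and (\ref{Window}). Thus
$F(D_h) \ge \psi(x + h) - 3 \varepsilon$.

\textit{Step 4. The upper estimate.} Let $l \ge k$ and $\alpha \in W_l$. It suffices to find $\beta \in W_l$ such that
$\Pi_{\alpha, \beta}(D_h) \le \psi(x + h) + 5 \varepsilon$.

Suppose that $\alpha \cap \sigma = \emptyset$. Choose $\beta \in W_l$ with $\Pi_{\alpha, \beta}(D) \le F(D)$, and compare
the three terms of $\Pi_{\alpha, \beta}$ at $D$ and at $D'$. The first term does not change. If $\beta \subset \tau$,
then the second term decreases by $\rho$, and by (\ref{Shift}) the third one increases by at most $\rho$. Otherwise the
second term does not change, and the third one increases by at most $\varepsilon$, since no initial segment of $\beta$
extends $\tau$. In both cases
\[
\Pi_{\alpha, \beta}(D_h) \le F(D) + \varepsilon + 0.46 \rho \le \psi(x + h).
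\]

Suppose now that $\alpha \subset \sigma$. The sequences from $\tau$ that agree with $\alpha$ at some position
$j \in (k, l]$ form a set of $\mu_{\tau}$-measure at most $1/4$, whereas $\mu_{\tau}(S') \ge 3/4$. So there is
$\beta \in W_l$ such that $\beta \subset \tau$, $\beta_j \ne \alpha_j$ for $k < j \le l$, and $\mu(\beta \cap S') > 0$. In
particular, $m_{\beta} v \le m + \varepsilon$. The only position after $n$ at which $\alpha$ and $\beta$ agree is $k$.
Therefore
\[
\Pi_{\alpha, \beta}(D_h) = \max\{ R_{\alpha, \beta}, \; \Theta(D_h) \}, \quad \text{where} \quad
\Theta(u, v, x) = M_{\alpha} u + m_{\beta} v + c_{\sigma^1, \tau^1}(u, v, x).
\]
By (\ref{Means}), the two brackets in (\ref{NewPayoff}) are at most $3 \varepsilon$ and $2 \varepsilon$, respectively.
Hence $R_{\alpha, \beta} \le \psi(x + h) + 5 \varepsilon$. Next, (\ref{Shift}) and (\ref{NearOptimal}) give
\[
\Theta(D') \le (M + 2 \rho) + (m + \varepsilon - \rho) + (c + \varepsilon) \le F(D) + \rho + 3 \varepsilon.
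\]
The function $\Theta$ also satisfies (\ref{Lip}), and hence (\ref{Drift}). Consequently,
$\Theta(D_h) \le F(D) + 1.49 \rho \le \psi(x + h)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{ThUniversal}]
Define $f$ by (\ref{DefF}), and let $x$, $r$, $Z$, $\varphi$ and $\varepsilon$ be given. Choose a rational number
$\rho \in [r / 5, 2 r / 9]$. Then $Z \subset B(0, \rho / 20)$. We may assume that $\varphi$ vanishes at some point of $Z$
and that $\varepsilon \le \rho / 100$. The function $5 \varphi$ is $(1/20)$-Lipschitz, so $|5 \varphi| \le \rho / 200$.

Put $D = (T_1 x, T_2 x, x)$ and $a = (F(D) + 1.5 \rho) / 5$. By lemma \ref{LemmaList} there is $\psi \in \mathcal{G}$ such
that
\[
| \psi(x + h) - 5 a - 5 \varphi(h) | \le \varepsilon / 2 \quad \forall h \in Z.
\]
This function satisfies (\ref{Window}). Apply proposition \ref{PrForcing} with $\varepsilon / 2$ in place of
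$\varepsilon$, taking $k$ so large that $12 \rho \gamma_k \le \varepsilon$, and put $y = x + w_{\sigma, \tau}$. For
$h \in Z$ we have $\| y + h - x \| \le 8 r / 9 + r / 100 < r$. By (\ref{StegallError}), the functions $T_1(y + h)$ and
$T_2(y + h)$ differ from $u_h$ and $v_h$, respectively, by at most $3 \rho \gamma_k$. Hence
$| 5 f(y + h) - F(D_h) | \le \varepsilon$ by (\ref{Lip}). Altogether,
\[
5 | f(y + h) - a - \varphi(h) | \le \varepsilon + 5 \varepsilon / 2 + \varepsilon / 2 < 5 \varepsilon. \qedhere
\]
\end{proof}

\section{Strong codifferentiability and Asplund spaces}

We now apply theorem \ref{ThUniversal} to functions that alternate on the levels of a tree.

\begin{theorem} \label{ThGap}
On every non-Asplund Banach space $X$ there exists a $1$-Lipschitz function $f$ such that
\[
\dc(f; x, r) \ge 10^{-5} \quad \forall x \in X, \; \forall r > 0.
\]
Whatever the set $H$, this function has a strong $H$-codifferential of compact d.c. type at no point. In particular, it
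is nowhere strongly codifferentiable, and at no point does it have a Fr\'echet upper or lower coexhauster that is totally
bounded in the Hausdorff metric.
\end{theorem}

\begin{proof}
Let $Y \subset X$ be a closed separable subspace with nonseparable dual, and let $f$ be given by theorem
\ref{ThUniversal}. Since $Y$ is not reflexive, we can take sequences $\{ e_i \}$ and $\{ e_l^* \}$ from (F3) with
$\theta = 4/5$.

Fix $x$, $r$ and $N$, and consider the averages $e_I$ over the dyadic intervals $I \subset \{ 1, \ldots, 2^N \}$. They
satisfy
\[
e_l^*(e_I) = \theta \, | \{ i \in I \mid i \ge l \} | / |I|.
\]
If $I$ and $J$ are disjoint, let $l$ be the first element of the later interval. If $J \subsetneq I$, let $l$ be the first
element of the right half of $I$. In both cases $| e_l^*(e_I - e_J) | \ge \theta / 2$. Hence
$\| e_I - e_J \| \ge 2/5$ whenever $I \ne J$.

Let $Z$ be the set of all points $r e_I / 100$. The distances between them are at least $r / 250$. Therefore the function
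\[
\varphi(r e_I / 100) = (-1)^j \cdot 2 \cdot 10^{-5} r, \quad \text{where } j \text{ is the level of } I,
\]
is $(1/100)$-Lipschitz on $Z$. Take $y$ and $a$ from theorem \ref{ThUniversal} with $\varepsilon = 10^{-5} r$. The points
$y_i = y + r e_i / 100$ satisfy the assumption of lemma \ref{LemmaTree} with $s = 10^{-5}$, which proves the inequality.
The remaining assertions follow from proposition \ref{PrSmallDistance} and example \ref{ExampleType}.
\end{proof}

\begin{corollary} \label{CorAsplund}
For a Banach space $X$ the following statements are equivalent:
\begin{enumerate}
\item $X$ is an Asplund space;
\item every Lipschitz function $f \colon X \to \mathbb{R}$ is strongly codifferentiable on a dense set;
\item every Lipschitz function $f \colon X \to \mathbb{R}$ has, at some point and for some $H$, a strong
$H$-codifferential of compact d.c. type;
\item for every $1$-Lipschitz function $f \colon X \to \mathbb{R}$ there is a ball such that $\dc(f; x, r) < 10^{-5}$.
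\end{enumerate}
\end{corollary}

\begin{proof}
The implication $1 \Rightarrow 2$ follows from (F1), $2 \Rightarrow 3$ from example \ref{ExampleType},
$3 \Rightarrow 4$ from proposition \ref{PrSmallDistance}, and $4 \Rightarrow 1$ from theorem \ref{ThGap}.
\end{proof}

\begin{remark}
Total boundedness cannot be replaced by boundedness in theorem \ref{ThGap}. For every $1$-Lipschitz function $f$ and every
$x$ one has the well-known identity
\[
f(x + \Delta x) - f(x) = \min_{\| z \| \le 1} \big( f(x + z) - f(x) + \| \Delta x - z \| \big)
\quad \forall \Delta x \in B(0, 1).
\]
The functions of $\Delta x$ under the minimum are convex and uniformly bounded on the unit ball. Thus, on any Banach
space, a Lipschitz function has a uniformly bounded Fr\'echet upper coexhauster at every point. A totally bounded one is
guaranteed to exist at some point only on Asplund spaces.
\end{remark}

\section{Continuously codifferentiable functions}

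On a finite dimensional space a weakly codifferentiable Lipschitz function is strongly codifferentiable, because the
remainder is Lipschitz near the origin and the unit sphere is compact. In this section we show that in infinite dimensions
this implication fails even for functions with a Hausdorff continuous hypodifferential.

\subsection{Failure at one point}

The first example uses the Josefson--Nissenzweig theorem in the way Borwein and Fabian \cite{BorweinFabian} used it to
distinguish G\^ateaux and Fr\'echet derivatives of convex functions.

\begin{proposition}
On every infinite dimensional Banach space $X$ there is a $1$-Lipschitz function that is Hausdorff continuously weakly
hypodifferentiable on $X$ and is not strongly codifferentiable at the origin.
\end{proposition}

\begin{proof}
Take $\{ x_n^* \}$ from (F4). Put $b_1 = 1$, $a_n = e^{- \pi n} b_n$ and $b_{n + 1} = e^{- \pi} a_n$. Let
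$\varphi_n(t) = \frac{1}{2} t \sin^2 (\ln t)$ for $t \in [a_n, b_n]$, and $\varphi_n(t) = 0$ for all other $t$. Then
$\varphi_n \in C^1(\mathbb{R})$, $|\varphi_n'| \le 1$ and $0 \le \varphi_n \le b_n / 2$. Define
$f(x) = \sup_n \varphi_n(x_n^*(x))$, and let $U(x)$ consist of the points
\[
\xi_n(x) = \big( \varphi_n(x_n^*(x)) - f(x), \; \varphi_n'(x_n^*(x)) x_n^* \big), \quad
\zeta_{n, s}(x) = \big( - f(x) - b_n, \; s x_n^* \big),
\]
where $n \ge 1$ and $|s| \le 1$. The supremum of these affine functions vanishes at the origin.

Fix $\Delta x$ and $\varepsilon > 0$, and choose $n_0$ such that $|x_n^*(\Delta x)| \le \varepsilon$ for $n > n_0$. The
value of $\xi_n(x)$ at $\alpha \Delta x$ differs from $\varphi_n(x_n^*(x + \alpha \Delta x)) - f(x)$ by at most
$2 \varepsilon \alpha$ for $n > n_0$, and by $o(\alpha)$ for $n \le n_0$. For small $\alpha > 0$ the values of all
$\zeta_{n, s}(x)$ at $\alpha \Delta x$ are at most
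$- f(x) + \varepsilon \alpha \le f(x + \alpha \Delta x) - f(x) + \varepsilon \alpha$. Hence $(U(x), \{ 0 \})$ is a weak
codifferential. The mappings $\zeta_{n, s}$ are $1$-Lipschitz, each $\xi_n$ is continuous, and $\xi_n(x)$ lies within
$2 b_n$ of some $\zeta_{n, s}(x)$. Since $b_n \to 0$, the mapping $U(\cdot)$ is Hausdorff continuous.

Choose $z_n$ with $x_n^*(z_n) = 1$ and $\| z_n \| \le 2$, and let $t \in [a_n, b_n]$. For $j < n$ we have
$\varphi_j(x_j^*(t z_n)) = 0$, since $2 b_n < a_j$. For $j > n$ we have $\varphi_j \le b_{n + 1} / 2 \le t / 40$. Therefore,
as $t$ runs over $[a_n, b_n]$, the quotient $f(t z_n) / t$ rises $n$ times from at most $1/40$ to $1/2$.

Suppose that $f$ is strongly codifferentiable at the origin. The corresponding functions $\Phi$ and $\Psi$ are
$L$-Lipschitz near the origin for some $L$. For large $n$ the quotients $(\Phi(t z_n) - \Phi(0)) / t$ and
$(\Psi(t z_n) - \Psi(0)) / t$ are monotone on $[a_n, b_n]$ and bounded in absolute value by $2 L$, so their sum has
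variation at most $8 L$. But for large $n$ this sum is within $1/10$ of $f(t z_n) / t$ on $[a_n, b_n]$, so its variation
is at least $n / 4$. This is a contradiction.
\end{proof}

\subsection{Failure at every point}

The next lemma shows that weak${}^*$ continuity of a derivative is enough to produce a hypodifferential that is Hausdorff
continuous with respect to the norm. It is related to the finite dimensional description of continuously codifferentiable
functions given by Kuntz \cite{Kuntz}.

\begin{lemma} \label{LemmaHypo}
Let $X$ be separable, and let $f \colon X \to \mathbb{R}$ be a $1$-Lipschitz G\^ateaux differentiable function whose
derivative $f'$ is norm-to-weak${}^*$ continuous. Then $f$ is Hausdorff continuously weakly hypodifferentiable on $X$.
\end{lemma}

\begin{proof}
Let $\{ x_j \}$ be dense in the unit ball of $X$. The norm $|p|_* = \sum_{j \ge 1} 2^{-j} |p(x_j)|$ induces the weak${}^*$
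topology on bounded subsets of $X^*$. Put
\[
U(x) = \big\{ (a, p) \in \mathbb{R} \times X^* \bigm| \| p \| \le 1, \; -2 \le a \le - |p - f'(x)|_* \big\}.
\]
This set is convex and weak${}^*$ compact, and it contains $(0, f'(x))$. Changing only the coordinate $a$, we see that
the Hausdorff distance between $U(x)$ and $U(y)$ is at most $|f'(x) - f'(y)|_*$. So $U(\cdot)$ is Hausdorff continuous.

Let $\Phi(\cdot) = \max_{(a, p) \in U(x)} (a + p(\cdot))$. Then $\Phi(0) = 0$. If the maximum at $\alpha \Delta x$,
$\alpha > 0$, is attained at $(a_{\alpha}, p_{\alpha})$, then
\[
\alpha f'(x)(\Delta x) \le \Phi(\alpha \Delta x) \le - |p_{\alpha} - f'(x)|_* + \alpha p_{\alpha}(\Delta x).
\]
Hence $|p_{\alpha} - f'(x)|_* \le 2 \alpha \| \Delta x \|$, and $p_{\alpha} \to f'(x)$ in the weak${}^*$ topology. The same
inequalities now show that $\Phi(\alpha \Delta x) / \alpha \to f'(x)(\Delta x)$ as $\alpha \downarrow 0$.
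\end{proof}

\begin{theorem} \label{ThEllOne}
Let $X$ be a separable Banach space containing an isomorphic copy of $\ell_1$, and let $\lambda \in (0, 1)$. Then there
exists a $1$-Lipschitz function $f \colon X \to \mathbb{R}$ such that
\begin{enumerate}
\item $f$ is G\^ateaux differentiable everywhere, and $f'$ is norm-to-weak${}^*$ continuous;
\item $f$ is Hausdorff continuously weakly hypodifferentiable on $X$;
\item $\dc(f; x, r) \ge \lambda$ for all $x \in X$ and $r > 0$, so that $f$ is nowhere strongly codifferentiable.
\end{enumerate}
If the separable space $X$ contains an isometric copy of $\ell_1$, then one can take $\lambda = 1$, and no larger
constant is possible.
\end{theorem}

\begin{proof}
\textit{Step 1. A function on a space of continuous functions.} A function $\Gamma \colon \mathbb{R}^n \to \mathbb{R}$ is
called topical if it is nondecreasing in each variable and $\Gamma(t + (c, \ldots, c)) = \Gamma(t) + c$ for all
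$c \in \mathbb{R}$. Such functions are $1$-Lipschitz for the maximum norm, and mollification preserves both defining
properties. The space $C(\mathbb{R}^n)$ is separable and metrizable in the topology of locally uniform convergence.
Hence there is a sequence of topical $C^1$ functions $\Gamma_k \colon \mathbb{R}^{n_k} \to \mathbb{R}$, with $n_k \ge 2$
and $\Gamma_k(0) = 0$, such that every topical function of $n \ge 2$ variables vanishing at the origin is the locally
uniform limit of a subsequence along which $n_k = n$.

Let $\Sigma = \prod_{k \ge 1} \{ 1, \ldots, n_k \}$. This space is homeomorphic to $\{0, 1\}^{\mathbb{N}}$. As before, we
identify words with subsets of $\Sigma$, now allowing the empty word. Suppose that $u \in C(\Sigma)$ depends only on the
first $l$ coordinates. For a word $\sigma$ of length at least $l$ let $\Lambda_{\sigma}(u)$ be the value of $u$ on
$\sigma$. For shorter words use the recursion
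\begin{equation} \label{Recursion}
\Lambda_{\sigma}(u) = \Gamma_k \big( \Lambda_{\sigma 1}(u), \ldots, \Lambda_{\sigma n_k}(u) \big),
\quad \text{where } \sigma \text{ has length } k - 1.
\end{equation}
The result does not depend on $l$, since $\Gamma_k(c, \ldots, c) = c$. Each $\Lambda_{\sigma}$ is $1$-Lipschitz and
therefore extends to $C(\Sigma)$. The extensions satisfy (\ref{Recursion}), and
$\Lambda_{\sigma}(u + h) = \Lambda_{\sigma}(u) + c$ whenever $h$ equals $c$ on $\sigma$. Put
$\Lambda = \Lambda_{\emptyset}$.

If $h$ depends only on the first $l$ coordinates, then (\ref{Recursion}) shows that $\Lambda(u + h)$ is a fixed $C^1$
function of the finitely many numbers $\Lambda_{\sigma}(u) + h(\sigma)$, where $\sigma$ has length $l$. So the derivative
of $\Lambda$ at $u$ in the direction $h$ exists, is linear in $h$, and is continuous in $u$. Such directions form a dense
subspace and $\Lambda$ is Lipschitz. It follows that $\Lambda$ is G\^ateaux differentiable everywhere, with a
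norm-to-weak${}^*$ continuous derivative.

For $t \in \mathbb{R}^{n_k}$ define $J_k t \in C(\Sigma)$ by $(J_k t)(\omega) = t(\omega_k)$. If $u$ depends only on the
first $k - 1$ coordinates, then $\Lambda_{\sigma}(u + J_k t) = u(\sigma) + \Gamma_k(t)$ for all $\sigma$ of length
$k - 1$, and hence $\Lambda(u + J_k t) = \Lambda(u) + \Gamma_k(t)$. By approximation, for every $u \in C(\Sigma)$
\begin{equation} \label{Pattern}
\lim_{k \to \infty} \, \sup_{t \in \mathbb{R}^{n_k}} | \Lambda(u + J_k t) - \Lambda(u) - \Gamma_k(t) | = 0.
\end{equation}

\textit{Step 2. Transfer to $X$.} There is a linear operator $T \colon X \to C(\Sigma)$ with $\| T \| \le 1$ such that
$T(B(0, 1))$ contains all $u$ with $\| u \| < \lambda$. In the isometric case, with $\lambda = 1$, this is (F6). In the
general case take $X_0$ from (F5) and put
\[
|x| = \inf_{y \in X_0} \big( |y|_0 + \lambda^{-1} \| x - y \| \big).
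\]
This norm coincides with $|\cdot|_0$ on $X_0$ and satisfies $\| x \| \le |x| \le \lambda^{-1} \| x \|$. It remains to apply
(F6) to $(X, |\cdot|)$ and multiply the resulting operator by $\lambda$. The function $f = \Lambda \circ T$ is
$1$-Lipschitz and has property~1. By lemma \ref{LemmaHypo} it also has property~2.

\textit{Step 3. The lower bound.} Fix $x$, $r$ and $s \in (0, \lambda)$. Choose $\rho \in (0, \lambda r)$ and an integer
$b \ge 2$ such that $(1 - 1/b) \rho > s r$. Given $N$, let $n = 2^{b^N}$. Index the coordinates of $\mathbb{R}^n$ by the
sign vectors $\epsilon \in \{ -1, 1 \}^{b^N}$, and define $t_i \in \mathbb{R}^n$ by $t_i(\epsilon) = \epsilon_i$. Then
$\max_{\epsilon} \sum_i a_i t_i(\epsilon) = \sum_i |a_i|$ for all real $a_i$. In particular, for distinct $b$-adic
intervals $I$ and $I'$,
\begin{equation} \label{Separated}
\max_{\epsilon} \big( t_{I'}(\epsilon) - t_I(\epsilon) \big) \ge 2 (1 - 1/b).
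\end{equation}
For $I$ of level $j$ put $\varphi_I = (-1)^j (1 - 1/b) \rho$. The function
\[
\Gamma(t) = \min_I \Big( \varphi_I + \max_{\epsilon} \big( t(\epsilon) - \rho \, t_I(\epsilon) \big) \Big)
\]
is topical, and $\Gamma(\rho \, t_I) = \varphi_I$ for all $I$ by (\ref{Separated}). Put $a = f(x) - \Gamma(0)$. Some
subsequence of $\{ \Gamma_k \}$ converges to $\Gamma - \Gamma(0)$, so by (\ref{Pattern}) there is $k$ with $n_k = n$ such
that
\[
| \Lambda(T x + \rho J_k t_I) - a - \varphi_I | \le (1 - 1/b) \rho - s r \quad \text{for all } I.
\]
Since $\| \rho J_k t_i \| = \rho < \lambda r$, there are points $y_i \in B(x, r)$ with $T y_i = T x + \rho J_k t_i$. By
linearity $f(y_I) = \Lambda(T x + \rho J_k t_I)$, and so $(-1)^j (f(y_I) - a) \ge s r$ for each $I$ of level $j$. Lemma
\ref{LemmaTree} gives $\dc(f; x, r) \ge s$. Letting $s \to \lambda$ and using proposition \ref{PrSmallDistance}, we obtain
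property~3. Finally, $\dc(f; x, r) \le 1$ for every $1$-Lipschitz function.
\end{proof}

\begin{remark}
(i) Separability cannot be omitted from theorem \ref{ThEllOne}. In $\ell_{\infty}^*$ weak${}^*$ convergent sequences are
weakly convergent \cite[Chapter~VII]{Diestel}. Hence, for $X = \ell_{\infty}$, property~1 makes the function
$(x, x^{**}) \mapsto x^{**}(f'(x))$ separately continuous on the product of $X$ and the weak${}^*$ compact unit ball of
$X^{**}$. By Namioka's theorem \cite{Namioka}, $f'$ then has points of norm continuity, and $f$ is Fr\'echet
differentiable at these points.

\noindent(ii) Theorem \ref{ThGap} makes no assertion about weak codifferentiability. We do not know whether a Hausdorff
continuously weakly codifferentiable function can be nowhere strongly codifferentiable on the James tree space, which is
not Asplund and does not contain $\ell_1$.
\end{remark}

\end{document}
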